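# LQ Control and Complementary Duality: A Short Proof for Positive Definite State Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a stabilizable infinite-horizon linear-quadratic (LQ) problem with state cost $Q\succ0$ and control cost $R\succeq0$, Yao, Zhang and Zhou proved that three properties are equivalent: an associated pair of semidefinite programs has complementary solutions; a primal optimal solution solves the generalized Riccati equation; the feedback defined by a primal optimal solution is optimal. We give a short, self-contained proof under the same assumptions, by comparing each property with the inclusion $\ker R\subseteq\ker B$, where $B$ is the input matrix. If the inclusion fails, one vector refutes all three properties. If it holds, one matrix of least trace establishes all three. No existence theorem for Riccati equations, strong duality theorem or perturbation of the cost is used.

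**Key words:** singular LQ control, semidefinite programming, complementary duality, generalized Riccati equation.

**AMS subject classification:** 49N10, 90C22, 93D15.

## 1 Introduction

The subject of this note is the control problem

$$\text{(LQ)}\qquad \min\quad J(x_0,u):=\int_0^\infty\big[x(t)^TQx(t)+u(t)^TRu(t)\big]\,dt \tag{1}$$

$$\text{s.t.}\quad \dot x(t)=Ax(t)+Bu(t),\qquad x(0)=x_0\in\mathbb R^n, \tag{2}$$

with constant real matrices $A$, $B$, $Q\succ0$ and $R\succeq0$. When $R$ is singular, an optimal control need not exist, even for a stabilizable system.

**Example 1.1** ([8, Example 1.1]) Let $\dot x=-x+u$, $x_0=1$ and $J=\int_0^\infty x^2\,dt$. The control is free of charge, so a short, strong pulse brings the state to zero at arbitrarily small cost. No control achieves cost zero.

The main theorem of Yao, Zhang and Zhou [8, Theorem 3.1] characterizes the existence of an optimal control through semidefinite programming (SDP). Their proof is a cycle of implications. It draws on Albert's lemma on block matrices, the existence of a maximal solution to the classical Riccati equation, the fact that the value function is quadratic, and two limiting arguments for a perturbed SDP.

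We start instead from the mechanism in Example 1.1, an input that moves the state and costs nothing. There is no such input exactly when $\ker R\subseteq\ker B$. Splitting the proof according to this inclusion makes all the tools just listed unnecessary. What remains is matrix algebra, integration along trajectories, and the attainment of a minimum on a compact set.

The inclusion itself is not new. Its necessity appears, in coordinates, in [8, Theorem 4.1], where it is deduced from the main theorem. It is also what the geometric criterion of Ferrante and Ntogramatzidis [2, Theorem 1] for impulse-free optimal controls becomes under our assumptions. Their paper is the closest later work. It allows general nonnegative costs, relies on the Riccati differential equation and the geometric theory of [7], and does not treat the SDP pair. For $R\succ0$, treatments through SDP duality are given in [1, 5].

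Several of our steps also have sources:

- The matrix inequality and the cost identity (5) are classical; see Willems [6].
- The pulse in Theorem 3.2 is an elementary form of the impulse in [2, Proposition 3].
- The two algebraic tests in Theorem 3.2 are one-vector versions of computations in [8, Theorems 3.2 and 4.1], and our dual solution is that of [8, Theorem 3.4].
- Lemma 3.3 applies a single step of Kleinman's iteration [3] at a point of least trace. Minimizing the trace of a closed-loop cost matrix is familiar from Levine and Athans [4].

Our contribution is the short proof obtained by organizing these ideas around the inclusion. None of the cited results is assumed.

In §2 we define the SDP pair and derive the identities we need. The theorem is stated and proved in §3. Examples follow in §4, and closing remarks in §5.

The following terminology is used.

(i) A control $u\in L^2([0,\infty);\mathbb R^m)$ is *admissible* for $x_0$ if the solution of (2) tends to zero. It is *optimal* if it is admissible and its cost is finite and least among admissible controls.

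(ii) A matrix $K$ is *stabilizing* if all eigenvalues of $A_K:=A+BK$ have negative real parts. Then $e^{tA_K}$ decays exponentially, so the feedback $u=Kx$ is admissible for every $x_0$.

(iii) The system is *stabilizable* if a stabilizing $K$ exists.

Throughout §2 and §3 we make the assumptions of [8, Theorem 3.1]: **$Q\succ0$, $R\succeq0$, and the system is stabilizable.**

## 2 Generalized Riccati Equation and SDP

Let $R^+$ be the Moore–Penrose inverse of $R$, and let $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. For a symmetric $n\times n$ matrix $P$, put

$$F(P):=A^TP+PA+Q-PBR^+B^TP,\qquad K_P:=-R^+B^TP,$$

$$\mathcal L(P):=\begin{bmatrix}R&B^TP\\ PB&Q+A^TP+PA\end{bmatrix}.$$

The *generalized Riccati equation* is $F(P)=0$. The primal and dual programs are

$$\text{(P)}\qquad\max\ \operatorname{tr}P\quad\text{s.t.}\quad P=P^T,\quad\mathcal L(P)\succeq0,$$

$$\text{(D)}\qquad\min\ \langle R,Z_b\rangle+\langle Q,Z_n\rangle\quad\text{s.t.}\quad Z=\begin{bmatrix}Z_b&Z_u\\ Z_u^T&Z_n\end{bmatrix}\succeq0,$$

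$$I+Z_u^TB^T+BZ_u+Z_nA^T+AZ_n=0. \tag{3}$$

Feasible solutions $P$ and $Z$ are *complementary* if $\mathcal L(P)Z=0$. Such solutions are both optimal, because by (3) every feasible pair satisfies

$$\langle R,Z_b\rangle+\langle Q,Z_n\rangle-\operatorname{tr}P=\langle\mathcal L(P),Z\rangle\ge0. \tag{4}$$

Along a trajectory of (2), the quadratic form of $\mathcal L(P)$ at $(u,x)$ equals $x^TQx+u^TRu+\frac{d}{dt}(x^TPx)$. Integrating over $[0,\tau]$ and letting $\tau\to\infty$ gives, for every symmetric $P$ and admissible $u$,

$$J(x_0,u)=x_0^TPx_0+\int_0^\infty\begin{bmatrix}u\\ x\end{bmatrix}^T\mathcal L(P)\begin{bmatrix}u\\ x\end{bmatrix}dt, \tag{5}$$

where both sides may be $+\infty$.

If $K$ is stabilizing, the feedback $u=Kx$ has cost $x_0^TM_Kx_0$, where

$$M_K:=\int_0^\infty e^{tA_K^T}(Q+K^TRK)\,e^{tA_K}\,dt\succeq0.$$

Integrating the derivative of this integrand gives

$$A_K^TM_K+M_KA_K+Q+K^TRK=0. \tag{6}$$

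## 3 Main Results

The equivalence of (A), (B) and (C) below is Theorem 3.1 of [8]. We include (C′) so as to cover also the stronger converse in [8, Theorem 3.5], which does not assume that the optimal control is a feedback.

**Theorem 3.1** *Let $Q\succ0$ and $R\succeq0$, and let the system (2) be stabilizable. Then the following are equivalent.*

**(A)** *There is a complementary pair of optimal solutions to (P) and (D).*

**(B)** *Some optimal solution $P^*$ of (P) satisfies $F(P^*)=0$.*

**(C)** *For some optimal solution $P^*$ of (P), the feedback $u=-R^+B^TP^*x$ is optimal for (LQ) from every initial state.*

**(C′)** *(LQ) has an optimal control from every initial state.*

**(N)** $\ker R\subseteq\ker B$.

*When these hold, (P) has exactly one optimal solution $P^*$, and the optimal cost is $x_0^TP^*x_0$.*

Clearly (C) implies (C′). It therefore suffices to show that (A), (B) and (C′) fail when (N) fails, and that (A), (B), (C) and the last assertion hold when (N) holds. These are Theorems 3.2 and 3.4.

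**Theorem 3.2** *If (N) fails, then (A), (B) and (C′) all fail.*

**Proof.** Choose $v$ with $Rv=0$ and $b:=Bv\ne0$. Let $P$ be any feasible solution of (P). The quadratic form of $\mathcal L(P)\succeq0$ vanishes at $(v,0)$, so $\mathcal L(P)$ annihilates this vector. This gives $Pb=0$. Hence

$$b^TF(P)b=b^TQb>0,$$

and (B) fails.

Next, put $c:=(Q+PA)b$. Since $Pb=0$, we have

$$\mathcal L(P)\begin{bmatrix}0\\ b\end{bmatrix}=\begin{bmatrix}0\\ c\end{bmatrix},\qquad b^Tc=b^TQb>0.$$

If a dual feasible $Z$ were complementary to $P$, then $Z\mathcal L(P)=0$ by transposition, so $Z_uc=0$ and $Z_nc=0$. Multiplying (3) by $c^T$ on the left and $c$ on the right would give $c^Tc=0$, a contradiction. So (A) fails.

Finally, take $x_0=b$ and a stabilizing $K$. For $0<\epsilon\le1$, apply $u=-v/\epsilon$ on $[0,\epsilon]$ and $u=Kx$ afterwards. This control is admissible, and

$$x(t)=e^{tA}b-\frac1\epsilon\int_0^te^{sA}b\,ds,\qquad0\le t\le\epsilon.$$

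Thus $\|x(t)\|\le2e^{\|A\|}\|b\|$ on $[0,\epsilon]$, and $x(\epsilon)\to b-b=0$ as $\epsilon\downarrow0$. Since $Rv=0$, the cost is

$$\int_0^\epsilon x^TQx\,dt+x(\epsilon)^TM_K\,x(\epsilon)\longrightarrow0.$$

But every control has positive cost from $b$, because $x$ is continuous, $x(0)\neq0$ and $Q\succ0$. The infimum is not attained, so (C′) fails. □

Now suppose that (N) holds. Since $I-R^+R$ projects onto $\ker R$, we have $B=BR^+R$. So for every symmetric $P$ we have $RK_P=-B^TP$ and $K_P^TRK_P=PBR^+B^TP$. In block form,

$$\mathcal L(P)=\begin{bmatrix}I\\ -K_P^T\end{bmatrix}R\begin{bmatrix}I&-K_P\end{bmatrix}+\begin{bmatrix}0&0\\ 0&F(P)\end{bmatrix}. \tag{7}$$

Multiplying by $[K^T\ \ I]$ on the left and by its transpose on the right, we obtain for every $K$

$$A_K^TP+PA_K+Q+K^TRK=(K-K_P)^TR(K-K_P)+F(P). \tag{8}$$

Problem (P) maximizes the trace. We reach the Riccati equation from the other side, by minimizing the trace over $P\succeq0$ with $F(P)\preceq0$. On that side stability is automatic.

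**Lemma 3.3** *If (N) holds, there is a matrix $P^*\succeq0$ such that $F(P^*)=0$ and $K_{P^*}$ is stabilizing.*

**Proof.** Consider the closed set

$$\mathcal C:=\{P\succeq0:\ F(P)\preceq0\}.$$

By (6) and (8), it contains $M_K$ for every stabilizing $K$, so it is nonempty. Positive semidefinite matrices of bounded trace form a bounded set. Hence $\mathcal C$ has an element $P^*$ of least trace.

Put $K:=K_{P^*}$. By (8),

$$A_K^TP^*+P^*A_K\preceq-Q\prec0.$$

If $A_Kz=\lambda z$ with $0\neq z\in\mathbb C^n$, this gives $2(\operatorname{Re}\lambda)\,\bar z^TP^*z<0$. As $P^*\succeq0$, we get $\operatorname{Re}\lambda<0$. So $K$ is stabilizing, and therefore $M_K\in\mathcal C$.

Apply (5) with $P=P^*$ and $u=Kx$. By (7) the integrand is $x^TF(P^*)x$. Summing over the $n$ coordinate vectors as initial states, and using the minimality of $P^*$, we find

$$0\le\operatorname{tr}M_K-\operatorname{tr}P^*=\int_0^\infty\operatorname{tr}\big(e^{tA_K^T}F(P^*)\,e^{tA_K}\big)\,dt.$$

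The integrand is continuous and nonpositive, so it vanishes identically. At $t=0$ this says $\operatorname{tr}F(P^*)=0$. Since $F(P^*)\preceq0$, we conclude that $F(P^*)=0$. □

**Theorem 3.4** *If (N) holds, then (A), (B) and (C) hold with the matrix $P^*$ of Lemma 3.3. This matrix is the only optimal solution of (P), and the optimal cost of (LQ) is $x_0^TP^*x_0$.*

**Proof.** Let $K=K_{P^*}$. By (7),

$$\mathcal L(P^*)\succeq0,\qquad\mathcal L(P^*)\begin{bmatrix}K\\ I\end{bmatrix}=0. \tag{9}$$

By (5), every admissible control costs at least $x_0^TPx_0$ whenever $P$ is feasible for (P). By (5) and (9), $P^*$ is feasible and the admissible feedback $u=Kx$ costs exactly $x_0^TP^*x_0$. So this feedback is optimal for every $x_0$, and $P^*\succeq P$ for every feasible $P$. In particular, $P^*$ is the unique feasible matrix of largest trace. This proves everything except (A).

For (A), set

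$$Y:=\int_0^\infty e^{tA_K}e^{tA_K^T}\,dt,\qquad Z:=\begin{bmatrix}K\\ I\end{bmatrix}Y\begin{bmatrix}K^T&I\end{bmatrix}\succeq0.$$

As in (6), we have $I+A_KY+YA_K^T=0$. This is (3), since $Z_u=KY$ and $Z_n=Y$. So $Z$ is dual feasible, $\mathcal L(P^*)Z=0$ by (9), and $Z$ is optimal by (4). □

This completes the proof of Theorem 3.1.

## 4 Examples

**Example 4.1** Condition (N) decides by inspection the examples of [8, §5] that have $Q\succ0$. In Examples 5.1 and 5.2 there, $B$ is invertible and $R$ is singular, so all the statements of Theorem 3.1 fail. In Example 5.5 there, $B=2R$, so they all hold.

**Example 4.2** The assumption $Q\succ0$ cannot be weakened to $Q\succeq0$, even for the equivalence of (A), (B) and (C) alone. Take $n=m=1$, $A=B=1$ and $Q=R=0$, a stabilizable system. The only primal feasible point is $P=0$, for which $\mathcal L(P)=0$ and $F(P)=0$. The matrix

$$Z=\begin{bmatrix}2&-1\\ -1&1/2\end{bmatrix}$$

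is dual feasible, so (A) and (B) hold. The feedback in (C) is $u=0$, which is not admissible for $x_0\ne0$. So (C) fails.

## 5 Concluding remarks

For a stabilizable system with $Q\succ0$ and $R\succeq0$, each of the three conditions of Yao, Zhang and Zhou says that every input which moves the state has a positive cost. Once this is taken as the starting point, nothing has to be constructed from a given optimal control, which is the step for which [8] needs the value function and its approximation. The only existence question left is Lemma 3.3, and it is settled by one minimization and one improvement step.

Singular $Q$ is the subject of a separate statement, [8, Theorem 3.6], which involves additional stability conditions and is not reproved here. Example 4.2 shows why such conditions are needed.
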